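\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\renewcommand{\thecorollary}{\thetheorem\alph{corollary}}
\newcommand{\pf}{\noindent{\bf Proof.}\ }
\newcommand{\bx}{\hspace*{\fill}\rule{4pt}{8pt}\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{_{\rm o}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\begin{document}

\begin{center}
{\LARGE\bf Sharp bounds for low rank approximation\\[2mm] and concentration of polynomials}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
{\small{\bf Abstract.}
Let $k_{d,\eps}$ be the least number such that every real homogeneous polynomial of degree $d$ is, in suitable orthonormal coordinates, $\eps$-concentrated on at most $k_{d,\eps}$ variables. Schrijver proved by compactness that this number is finite. We show that
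$$
2^{2^{d!/(2\eps)}}\leq k_{d,\eps}\leq 2^{2^{5d!/\eps}}
$$
for all $d\geq3$ and all $\eps$ below an absolute constant.

We also give upper and lower bounds in Schrijver's underlying theorem on low rank approximation. They apply to any nondecreasing function of the rank, of the Waring rank, or of the number of essential variables, and they are iterates of the same length.

}

\section*{1. Introduction}

A {\em $d$-form} is a real homogeneous polynomial of degree $d$ in finitely many variables. Its {\em rank} is the fewest products of linear functions of which it is the sum. Its {\em Waring rank} is the fewest $d$-th powers of linear functions of which it is a linear combination. Its {\em number of essential variables} is the fewest linear functions in which it is a polynomial. We ask how large these parameters must be for a form that approximates a given one, if there is no restriction on the number of variables.

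We identify a $d$-form $p=\sum_\gamma c_\gamma x^\gamma$ on $\R^n$ with the symmetric tensor satisfying $p(x)=\langle p,x^{\otimes d}\rangle$. The Euclidean norm of this tensor is the {\em Bombieri norm}, given by $\|p\|^2=\sum_\gamma c_\gamma^2\,\gamma!/d!$. Write $\pi_V$ for the orthogonal projection onto a subspace $V$, and $p_V:=p\circ\pi_V$. The map $p\mapsto p_V$ is itself an orthogonal projection. Put
$$
\|p\|_{(k)}:=\max_{\dim V\leq k}\|p_V\|,\qquad
\|p\|\op:=\|p\|_{(1)}=\max_{\|x\|\leq1}|p(x)|.
$$
Adding unused variables does not change these values.

Fernandez de la Vega, Kannan, Karpinski, and Vempala [3] proved that a form of norm 1 is within $\eps$, in the norm $\|.\|\op$, of a form of rank at most $\eps^{-2}$. Schrijver [9] obtained a much stronger approximation. A function $r$ from the $d$-forms to $\N$ is {\em monotone} if orthogonal transformations preserve it and substituting 0 for variables cannot increase it. Theorem 1 of [9] says that for such $r$ and for $\eps>0$ there is a $k$ such that
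\begin{equation}\label{A}
\parbox{0.85\textwidth}{every $d$-form $p$ with $\|p\|=1$ admits a $d$-form $q$ with $r(q)\leq k$ and $\|p-q\|_{(r(q))}\leq\eps$.}
\end{equation}
We denote the least such $k$ by $k_{d,\eps,r}$.

The application in [9] is to concentration. Let $u=(u_1,\ldots,u_k)$ be an orthonormal sequence in $\R^n$, spanning $U$. Define forms $p_\alpha$ on $U^\perp$ and a number $E(p,u)$ by
\begin{equation}\label{defE}
p(x_1u_1+\cdots+x_ku_k+y)=\sum_{\alpha\in\N^k}x^\alpha p_\alpha(y),\qquad
E(p,u):=\sum_{|\alpha|<d}\|p_\alpha\|\op^2 .
\end{equation}
Then $p$ is {\em $\eps$-concentrated} on $u$ if $E(p,u)\leq\eps\|p\|^2$. (This is the normalization in the abstract of [9].) Corollary 1a of [9] says that there is a $k$ such that
\begin{equation}\label{B}
\parbox{0.85\textwidth}{every $d$-form is $\eps$-concentrated on some orthonormal sequence of length at most $k$.}
\end{equation}
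We denote the least such $k$ by $k_{d,\eps}$.

The proofs in [9] rest on a compactness theorem of Regts and Schrijver [8] and give no bounds. The same holds for the general treatment in [10]. Effective statements of a related kind come from the energy increment method: see Lov\'asz and Szegedy [7] for Hilbert spaces, Erg\"ur, Rebollo Bueno, and Valettas [2] for forms, and H\`an [5] for tensors, including a version with a growth function. This method also gives upper bounds in \eqref{A} and \eqref{B}, which we record below. We know of no earlier lower bounds of comparable size.

In this paper we determine the growth of both numbers. Here $\log$ has base 2. Our main result (Theorems \ref{up} and \ref{low}) is that
\begin{equation}\label{main}
\Big(\frac23-o(1)\Big)\frac{d!}{\eps}\ \leq\ \log\log k_{d,\eps}\ \leq\ \min\{\log(d-1),5\}\,\frac{d!}{\eps}
\end{equation}
as $\eps\to0$, uniformly in $d\geq3$. The factor $\log(d-1)$ is what energy increment gives. So that method is not optimal for large $d$, while the double exponential is necessary already for cubics. Before this, in Theorem \ref{rank}, we show that for the three rank functions above the number of energy increment steps in \eqref{A} cannot be reduced. For instance, $r(q)=\text{rank}(q)+1$ gives $\log\log k_{d,\eps,r}\sim\eps^{-2}\log(d-1)$ for each $d\geq3$.

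\section*{2. Bounds for strong low rank approximation}

We start with the standard energy increment argument (cf.\ [7]).

\begin{lemma}\label{inc}
Let $R:\N\to\N$ be nondecreasing and $\eps>0$. Put $m:=\lceil\eps^{-2}\rceil-1$, $k_0:=0$, and $k_{i+1}:=k_i+R(k_i)$. For each form $p$ on $\R^n$ there is a subspace $U$ with $\dim U\leq k_m$ such that $\|p_{U+V}-p_U\|\leq\eps\|p\|$ whenever $\dim V\leq R(\dim U)$. In particular, $\|p-p_U\|_{(R(\dim U))}\leq\eps\|p\|$.
\end{lemma}

\pf
Start with $U=0$, and replace $U$ by $U+V$ as long as some $V$ violates the condition. Each step raises $\|p_U\|^2$ by more than $\eps^2\|p\|^2$, so there are at most $m$ steps. The last statement follows from $(p-p_U)_V=(p_{U+V}-p_U)_V$.
\bx

So for every monotone $r$ we have $k_{d,\eps,r}\leq R(k_m)$, where $R(k)$ is the maximum of $r(q)$ over the $d$-forms $q$ in $k$ variables with $\|q\|\leq1$.\footnote{This maximum is finite. Let $Q:=\lambda\sum_{i=1}^{k^d}y_{i,1}\cdots y_{i,d}$, with $\lambda$ large in terms of $k$ and $d$. Each such $q$ equals $Q\circ A$ for some linear map $A$ of norm at most 1. Extending $A$ to an isometry, by adding coordinates, shows that $r(q)\leq r(Q)$.}

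In the rest of this section $d\geq2$, and $\rho$ is the rank, the Waring rank, or the number of essential variables. Put $\kappa:=d-1$ in the first two cases and $\kappa:=1$ in the third. Then $\rho$ is monotone, subadditive, and invariant under nonzero scaling, and each $q$ equals $q_U$ for some $U$ with $\dim U\leq d\rho(q)$. Moreover, $\rho(q)\leq(2n)^\kappa$ if $q$ has $n$ variables. Indeed, $q$ is a sum of at most $n^{d-1}$ terms, each a monomial times a linear function, and by polarization each term has Waring rank at most $2^{d-1}$.

The next lemma says that order $n^\kappa$ may be needed even for a very poor approximation. For related estimates for random tensors, see Zhang and Kileel [13]. We use Warren's theorem [12]: if $L\geq M$, then $L$ polynomials of degree at most $d$ on $\R^M$ attain at most $(4edL/M)^M$ sign vectors in $\{+,-\}^L$. By subtracting a small constant from the polynomials, one gets the same bound if 0 is counted as negative.

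\begin{lemma}\label{far}
For $0<\delta<1$ there is a $c=c(d,\delta)>0$ with the following property. For each $n\geq1$ there is a $d$-form $g$ on $\R^n$ with $\|g\|=1$ such that each $d$-form $q$ on $\R^n$ with $\|g-q\|^2\leq1-\delta$ has $\rho(q)\geq cn^\kappa$.
\end{lemma}

\pf
For the number of essential variables take $g:=n^{-1/2}\sum_ix_i^d$. If $q=q_U$ and $\|g-q\|^2\leq1-\delta$, then
$$
\delta\leq\|g_U\|^2=n^{-1}\sum_{i,j}\langle e_i,\pi_Ue_j\rangle^d\leq n^{-1}\dim U .
$$

As the Waring rank is at least the rank, it remains to treat the rank. Let $t$ be the largest integer less than $cn^{d-1}$. We can assume $t\geq1$. The $d$-forms on $\R^n$ make up a space of dimension $D\geq n^d/d!$, in which we choose coordinates with $\langle q,q'\rangle=D^{-1}\sum_iq_iq'_i$. The forms of rank at most $t$ are the values of a polynomial map of degree $d$ on $\R^M$, where $M:=dnt$. Note that $M/D\leq c\,d\,d!$.

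Fix a positive integer $J$ with $9/J^2<\delta$. For $q$ of norm 1 and rank at most $t$, put $\tilde q_i:=\lceil Jq_i\rceil/J$ if $-J<q_i\leq J$, and $\tilde q_i:=0$ otherwise. Then $\|\tilde q\|\leq2$ and $|q_i-\tilde q_i|\leq(1+q_i^2)/J$. The form $\tilde q$ is determined by which of the inequalities $Jq_i>l$ hold, for integers $|l|\leq J^2$. Hence the number of different $\tilde q$ is at most
$$
\big(4ed(2J^2+1)D/M\big)^M<\exp(D/(8J^2)),
$$
provided $c$ is small enough in terms of $d$ and $J$.

Let $g$ have independent uniform $\pm1$ coordinates. By Hoeffding's inequality, for fixed $\tilde q$ the probability that $\langle g,\tilde q\rangle>1/J$ is at most $\exp(-D/(8J^2))$. So some $g$ satisfies $\langle g,q\rangle\leq\langle g,\tilde q\rangle+2/J\leq3/J$ for all $q$ as above. Then $\|g-\lambda q\|^2\geq1-9/J^2>1-\delta$ for all $\lambda\geq0$.
\bx

\begin{theorem}\label{rank}
Let $0<\delta,\eps<1$, let $c=c(d,\delta)$, and let $f:\N\to\{1,2,\ldots\}$ be nondecreasing. Put $m:=\lceil\eps^{-2}\rceil-1$ and $t_0:=0$, choose $s_0\in\N$, and define
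$$
s_{i+1}:=\lceil cf(s_i)^\kappa\rceil,\qquad t_{i+1}:=t_i+(2f(t_i))^\kappa .
$$
Then for each integer $\ell$ with $1\leq\ell\leq(1-\delta)(\eps^{-2}-32ds_0)$,
$$
f(s_\ell)\leq k_{d,\eps,f\circ\rho}\leq f(t_m).
$$
In particular, one can take $\ell=m$ if $s_0=0$ and $\delta=1-m\eps^2$.
\end{theorem}

\pf
Put $r:=f\circ\rho$. For the upper bound, let $\|p\|=1$ and start with $q=0$. As long as there is a $V$ with $\dim V\leq r(q)$ and $\|(p-q)_V\|>\eps$, add $(p-q)_V$ to $q$. This lowers $\|p-q\|^2$ by more than $\eps^2$, so it happens at most $m$ times. After $i$ steps, $\rho(q)\leq t_i$.

For the lower bound, let $X,V_0,\ldots,V_{\ell-1}$ be pairwise orthogonal spaces with $X=\R^{2ds_0}$ and $\dim V_i=f(s_i)$. Let $g_i$ be a form on $V_i$ as in Lemma \ref{far}, and put
$$
p:=4\eps\sum_{j=1}^{2ds_0}x_j^d+\frac{\eps}{\sqrt{1-\delta}}\sum_{i<\ell}g_i .
$$
Then $0<\|p\|\leq1$. As $r$ is invariant under scaling, there is a $q$ with $r(q)\leq k_{d,\eps,r}$ and $\|p-q\|_{(r(q))}\leq\eps$. We show by induction that $\rho(q)\geq s_i$ for $i\leq\ell$.

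Choose $U\subseteq X$ with $q_X=q_U$ and $\dim U\leq d\rho(q)$. For $j\leq 2ds_0$ we have $q(e_j)=q(\pi_Ue_j)$. Since $\|p-q\|\op\leq\eps$, this gives
$$
4\eps\|\pi_Ue_j\|^2\geq p(\pi_Ue_j)\geq p(e_j)-2\eps=2\eps .
$$
Summing over $j$ yields $\dim U\geq ds_0$, so $\rho(q)\geq s_0$.

Next let $\rho(q)\geq s_i$ with $i<\ell$. Then $r(q)\geq\dim V_i$, so $\|(p-q)_{V_i}\|\leq\eps$. Hence a multiple of $q_{V_i}$ is within $\sqrt{1-\delta}$ of $g_i$, and $\rho(q)\geq\rho(q_{V_i})\geq s_{i+1}$.
\bx

\begin{corollary}
Let $a$ be a positive integer with $a\kappa>1$, and let $r:=(\rho+1)^a$. Then, for fixed $d$ and $\eps\to0$,
$$
\log\log k_{d,\eps,r}=(\log(a\kappa)+o(1))\,\eps^{-2}.
$$
\end{corollary}

\pf
Put $b:=a\kappa$. From $t_{i+1}+1\leq(2^\kappa+1)(t_i+1)^b$ we get $\log(t_m+1)=O(b^m)$. Conversely, fix $\delta$, and fix $s_0$ with $c^{1/(b-1)}s_0\geq2$. By induction, $c^{1/(b-1)}s_i\geq2^{b^i}$. We can take $\ell=(1-\delta)\eps^{-2}-O(1)$, and $\delta$ is arbitrary.
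\bx

\section*{\boldmath 3. $\eps$-concentration: the upper bound}

If $q$ is a form of degree $d-|\alpha|$ in variables that do not occur in $x^\alpha$, then
\begin{equation}\label{wt}
\|q\|^2=\frac{d!}{\alpha!\,(d-|\alpha|)!}\,\|x^\alpha q\|^2 .
\end{equation}
This is the source of the factor $d!$ in \eqref{main}. Energy increment loses a further factor $\log(d-1)$, since each step raises the dimension to the power $d-1$. To avoid this, we give each variable a weight that measures how hard it is to reach, and select variables at random according to their weights. The selection uses exponential clocks, a device familiar from randomized rounding (cf.\ [1]).

Let $w_1,\ldots,w_n$ be positive integers, and write $w(S):=\sum_{i\in S}w_i$. For subsets $S,I$ of $\{1,\ldots,n\}$ define
$$
\phi(S,I):=\begin{cases}
1/|S\setminus I|!&\text{if $S\not\subseteq I$ and $w_i\leq w(S\cap I)+1$ for all $i\in S\setminus I$,}\\
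0&\text{otherwise.}
\end{cases}
$$

\begin{lemma}\label{clock}
Let $N$ be larger than a suitable absolute constant, and let $M:=\lceil N^3e^{3.4N}\rceil$. There is a random set $I\subseteq\{i\mid w_i\leq M\}$ such that $\Ex\,\phi(S,I)\leq0.95/N$ whenever $1\leq|S|\leq N$.
\end{lemma}

\pf
Let $\theta_1,\ldots,\theta_n$ be independent, with $\theta_i$ exponentially distributed of rate $w_i$. Put $J_s:=\{i\mid\theta_i>s\}$ and $L:=3.4N$. Independently choose $s$ in $[N^{-2}e^{-L},N^{-2}]$ with density $1/(Ls)$, and let $I:=\{i\in J_s\mid w_i\leq M\}$.

Since $Ms\geq N$, the probability that $S\cap I\neq S\cap J_s$ is at most $Ne^{-N}$. If $S\cap J_s=\emptyset$ and $\phi(S,J_s)\neq0$, then all weights in $S$ are 1. So this event has probability at most $N^{-2}$. Therefore
\begin{equation}\label{int}
\Ex\,\phi(S,I)\leq Ne^{-N}+N^{-2}+\frac1L\,\Ex\int_{\{s>0\,\mid\,S\cap J_s\neq\emptyset\}}\phi(S,J_s)\,\frac{ds}s .
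\end{equation}

Condition on the order $\theta_{i_1}<\cdots<\theta_{i_{|S|}}$ of the clocks in $S$, and put $W_b:=w(S\setminus\{i_1,\ldots,i_b\})$. Then $X_0:=W_0\theta_{i_1}$ and $X_b:=W_b(\theta_{i_{b+1}}-\theta_{i_b})$, for $1\leq b<|S|$, are independent and exponential of rate 1. Only the intervals $[\theta_{i_b},\theta_{i_{b+1}})$ contribute to the integral. On such an interval $\phi(S,J_s)$ is constant, equal to 0 or $1/b!$. In the second case $W_0\leq W_b+b(W_b+1)\leq(2b+1)W_b$, and hence
$$
\ln\frac{\theta_{i_{b+1}}}{\theta_{i_b}}
\leq\ln\Big(1+\frac{\theta_{i_{b+1}}-\theta_{i_b}}{\theta_{i_1}}\Big)
\leq\ln\Big(1+(2b+1)\frac{X_b}{X_0}\Big).
$$
As $\Pr[X_b/X_0>t]=1/(1+t)$, we have for $a>1$
$$
\Ex\ln(1+aX_b/X_0)=\int_0^\infty\frac{a\,dt}{(1+at)(1+t)}=\frac{a\ln a}{a-1}.
$$
So the expected value of the integral in \eqref{int} is at most
$$
\sum_{b\geq1}\frac{(2b+1)\ln(2b+1)}{2b\cdot b!}<3.2 .
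$$
(The first five terms are below $1.65$, $1.01$, $0.38$, $0.11$, $0.03$, and the others add up to less than $0.01$.) Since $3.2/3.4<0.95$, the lemma follows.
\bx

\begin{theorem}\label{up}
Let $d\geq3$, $0<\eps\leq1$, and $N:=d!/\eps$. Then $k_{d,\eps}\leq2^{(d-1)^N}$. If $N$ is larger than a suitable absolute constant, then $k_{d,\eps}\leq2^{2^{5N}}$.
\end{theorem}

\pf
Let $p$ be a $d$-form on $\R^n$ with $\|p\|=1$.

The first bound comes from the derivation of \eqref{B} in [9]. Apply Lemma \ref{inc} with $R(k):=(k+1)^{d-1}$ and with $N^{-1/2}$ in place of $\eps$. As $k_{i+1}+2\leq(k_i+2)^{d-1}$, we get $\dim U\leq2^{(d-1)^N}$. Take any orthonormal basis $u$ of $U$. For each $|\alpha|<d$ choose a maximizer of $|p_\alpha|$ on the unit ball of $U^\perp$, and let $V$ be the span of these vectors. Then $\dim V\leq R(\dim U)$, and by \eqref{wt},
$$
E(p,u)\leq\sum_{|\alpha|<d}\|(p_\alpha)_V\|^2\leq d!\,\|p_{U+V}-p_U\|^2\leq\eps .
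$$

For the second bound, let $M$ be as in Lemma \ref{clock}, and define $\eta>0$ and $D$ by $\eta^{-2}:=10^4\,2^dN$ and $D:=2^d\eta^{-2}$. By Lemma \ref{inc} with $R\equiv1$, each form $g$ on $\R^n$ has a subspace $H(g)$ of dimension at most $\eta^{-2}$ with $\|g-g_{H(g)}\|\op\leq\eta\|g\|$. Then
\begin{equation}\label{H}
\|g-g_F\|\op\leq2\eta\|g\|\quad\text{for each subspace $F\supseteq H(g)$,}
\end{equation}
because $g-g_F=(g-g_{H(g)})-(g-g_{H(g)})_F$.

We construct an orthonormal basis of $\R^n$, with weights $w_i$, in rounds. Let $F_t$ denote the span of the basis vectors of weight at most $t$, so that $F_0=0$. For a multi-index $\alpha$ with $|\alpha|<d$, put $g_\alpha:=\partial^\alpha p/\alpha!$ and $w(\alpha):=w(\supp\alpha)$. The derivatives are taken along the basis vectors, so $g_\alpha$ is a form on $\R^n$ that depends only on the basis vectors in $\supp\alpha$.

In round $t=1,\ldots,M$, extend the basis of $F_{t-1}$ to an orthonormal basis of
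$$
F_t:=F_{t-1}+\sum_{|\alpha|<d,\ w(\alpha)=t-1}H(g_\alpha),
$$
and give the new vectors weight $t$. (The $\alpha$ occurring here involve only vectors from earlier rounds.) Finally complete the basis arbitrarily, with vectors of weight $M+1$. Then $H(g_\alpha)\subseteq F_{w(\alpha)+1}$ for all $|\alpha|<d$.

To bound $\dim F_M$, put $z:=1/(3D)$ and $\beta_t:=\sum_{w_i\leq t}z^{w_i}$. At most $2^d$ of the $\alpha$ have a given support. So for $t\leq M$ there are at most $D\,|\{S\mid w(S)=t-1\}|$ vectors of weight $t$, and hence
$$
\beta_t\leq Dz\prod_{w_i\leq t-1}(1+z^{w_i})\leq\tfrac13e^{\beta_{t-1}}.
$$
By induction $\beta_M\leq1$, and so $\dim F_M\leq(3D)^M$. Since $2^d\leq2N$,
$$
\log\log\big((3D)^M\big)\leq3.4N/\ln2+O(\log N)\leq5N
$$
for large $N$. It therefore suffices to find $u$ among the basis vectors of $F_M$.

Write $p=\sum_\gamma c_\gamma x^\gamma$ in the new basis, and put $\mu_\gamma:=c_\gamma^2\gamma!/d!$. These numbers add up to 1. By Lemma \ref{clock} there is a set $I\subseteq\{i\mid w_i\leq M\}$ with
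$$
\sum_\gamma\mu_\gamma\,\phi(\supp\gamma,I)\leq0.95/N .
$$
Let $u$ consist of the basis vectors indexed by $I$, and let $U$ be their span. Let $\alpha$ range over the multi-indices with $\supp\alpha\subseteq I$ and $|\alpha|<d$. Then $p_\alpha$ is the restriction of $g_\alpha$ to $U^\perp$. Let $\tilde p_\alpha$ arise from $p_\alpha$ by substituting 0 for all variables of weight larger than $w(\alpha)+1$. By \eqref{H},
$$
\|p_\alpha\|\op\leq\|\tilde p_\alpha\|+2\eta\|g_\alpha\| .
$$
Each term $c_\gamma x^\gamma$ of $p$ occurs in at most one $x^\alpha\tilde p_\alpha$, and if it does, then $\phi(\supp\gamma,I)\geq1/(d-|\alpha|)!$. So by \eqref{wt},
$$
\sum_\alpha\|\tilde p_\alpha\|^2\leq d!\sum_\gamma\mu_\gamma\,\phi(\supp\gamma,I)\leq0.95\,\eps .
$$
Moreover, $g_\alpha=\sum_{\gamma\geq\alpha}\binom\gamma\alpha c_\gamma x^{\gamma-\alpha}$, which gives
$$
\sum_\alpha\|g_\alpha\|^2=\sum_\alpha\sum_{\gamma\geq\alpha}\binom\gamma\alpha\frac{d!\,\mu_\gamma}{\alpha!\,(d-|\alpha|)!}\leq2^dd! .
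$$
Thus $\sqrt{E(p,u)}\leq\sqrt{0.95\,\eps}+2\eta\sqrt{2^dd!}=(\sqrt{0.95}+0.02)\sqrt\eps<\sqrt\eps$.
\bx

\section*{\boldmath 4. $\eps$-concentration: the lower bound}

We build a form in layers, on spaces $V_0,V_1,\ldots,V_m$ whose dimensions are nearly squared at each step. A first term forces $U$ to contain almost all of $V_0$. The $j$-th layer contributes to $E(p,u)$ if $U$ contains much of $V_j$ but not all of $V_{j+1}$. The plan of forcing one random layer after another goes back to Gowers' lower bound for Szemer\'edi's regularity lemma [4]. Here we must handle subspaces $U$ in arbitrary position, and, to obtain the factor $d!$, all orthonormal bases of $U$.

Throughout this section, $d\geq3$ and $0<\delta\leq1/3$, and $K$ is a positive integer that is large enough in terms of $\delta$ alone. Let $m\geq1$, and put
$$
n_0:=d^K,\qquad n_{j+1}:=\lceil n_j^{2-\delta}\rceil,\qquad s:=\lceil\sqrt m\rceil,\qquad j^*:=\min\{j,s\}.
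$$
Let $\R^n$ be the orthogonal sum of spaces $V_0,\ldots,V_m$ with $\dim V_j=n_j$. For a linear map $A$ of $\R^n$ put $\tau_j(A):=\tr(\pi_{V_j}A)/n_j$.

The first lemma supplies the initial term, with a norm that is bounded independently of $d$.

\begin{lemma}\label{anchor}
There is a $d$-form $h=h_{V_0}$ with $\|h\|\leq C$, where $C$ depends only on $\delta$ and $K$, that has the following property. If $\|g\|\op\leq1$ and $E(h+g/\sqrt{d!},u)\leq1$, then the span $U$ of $u$ satisfies $\tau_0(\pi_U)\geq1-\delta/d$.
\end{lemma}

\pf
Let $e_1,\ldots,e_{n_0}$ be an orthonormal basis of $V_0$, with coordinates $x_i$, and write $P:=\pi_U$. We will ensure that $\|e_i-Pe_i\|^2\leq\delta/d$ for all $i$, which suffices.

For any $d$-form $p$ and any $x\in U$ and $y\in U^\perp$, \eqref{defE} and the Cauchy--Schwarz inequality give
$$
(p(x+y)-p(x))^2\leq E(p,u)\sum_{j<d}\|x\|^{2j}\|y\|^{2(d-j)} .
$$
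Since $(2^{d/2}+1)/\sqrt{d!}\leq2$, the hypotheses imply, whatever $h$ is,
\begin{equation}\label{hd}
|h(x+y)-h(x)|\leq\begin{cases}3&\text{if $\|x+y\|\leq1$,}\\ \sqrt d+2&\text{if $\|x\|,\|y\|\leq1$.}\end{cases}
\end{equation}
Define $\Lambda$ by $1-4/\Lambda=\exp(-\delta/8)$. For a unit vector $v$, the inequality $\|Pv\|^d\geq1-4/\Lambda$ implies $\|v-Pv\|^2\leq\delta/(4d)$.

First take $h:=\Lambda\sum_ix_i^d$. By \eqref{hd}, $\Lambda-3\leq h(Pe_i)\leq\Lambda\|Pe_i\|^d$, so this $h$ has the required property. Its norm is $\Lambda d^{K/2}$. Hence we may assume from now on that $d$ is large in terms of $\delta$ and $K$.

Put $v_i:=(e_1+e_i)/\sqrt2$ for $i\geq2$, and take instead
$$
h(x):=\Lambda x_1^d+\frac1{n_0}\sum_{i=2}^{n_0}\langle v_i,x\rangle^d .
$$
So $\|h\|\leq\Lambda+1$. By \eqref{hd}, $\Lambda-3\leq h(Pe_1)\leq\Lambda\|Pe_1\|^d+1$, and therefore $\|e_1-Pe_1\|\leq\frac12\sqrt{\delta/d}$. As $e_i=\sqrt2v_i-e_1$, it remains to show that $\sqrt2\,\|v_i-Pv_i\|\leq\frac12\sqrt{\delta/d}$ for $i\geq2$.

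Put $a:=\|Pv_i\|$ and $b:=\|v_i-Pv_i\|$. We can assume $b>0$. Also $a\geq\langle v_i,Pe_1\rangle\geq1/\sqrt2-1/6>1/2$. Write $v_i=ax+by$ with unit vectors $x\in U$ and $y\in U^\perp$, and put $z:=x+y$. Then $\|z\|=\sqrt2$ and $\langle z,v_i\rangle=a+b\geq\sqrt{1+b}$. So the angle between $z$ and $v_i$ is at most $\pi/4$. Each of $e_1,v_2,\ldots,v_{n_0}$ makes an angle at most $\pi/2$ with $v_i$, hence has inner product at least $-1$ with $z$. With \eqref{hd} this gives
$$
d^{-K}(1+b)^{d/2}-\Lambda-1\leq h(z)\leq h(x)+\sqrt d+2\leq\Lambda+\sqrt d+3 .
$$
So $b=O(d^{-1}\log d)$, with a constant depending only on $\delta$ and $K$. For large $d$ this is as required.
\bx

We now turn to the layers. For $0\leq j<m$, let $O_j$ be the set of rearrangements of the sequence
$$
(\underbrace{j^*,\ldots,j^*}_{d-3},\,j,\,j,\,j+1).
$$
Let $L_j$ be the space of symmetric tensors in $\bigoplus_{b\in O_j}V_{b_1}\otimes\cdots\otimes V_{b_d}$. These spaces are orthogonal to each other and to $h$. A {\em product contraction} is a map $A=A_1\otimes\cdots\otimes A_d$, where each $A_i$ is a linear map of $\R^n$ of norm at most 1. Put
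$$
T_j(A):=\frac1{|O_j|}\sum_{b\in O_j}\prod_{i=1}^d\tau_{b_i}(A_i),\qquad
\eta_j:=3d^2n_{j^*}^{-\delta/3}.
$$

The next lemma is proved by a net argument, of the kind used for random quantum states by Hayden, Leung, and Winter [6]. We need L\'evy's inequality ([11], Theorem 5.1.4): a 2-Lipschitz function on the unit sphere of $\R^D$ differs from its mean by more than $\zeta$ with probability at most $2\exp(-c_0\zeta^2D)$, where $c_0>0$ is absolute.

\begin{lemma}\label{layer}
For each $j<m$ there is a $g_j\in L_j$ with $\|g_j\|=1$ such that $|\langle g_j,Ag_j\rangle-T_j(A)|\leq\eta_j$ for all product contractions $A$.
\end{lemma}

\pf
Choose $g_j$ uniformly from the unit sphere of $L_j$. Then $\Ex\langle g_j,Ag_j\rangle=\tr(\Pi A)/\tr\Pi$, where
$$
\Pi=\frac1{d!}\sum_{\sigma}\sum_{b\in O_j}\sigma\circ(\pi_{V_{b_1}}\otimes\cdots\otimes\pi_{V_{b_d}})
$$
is the orthogonal projection onto $L_j$, and $\sigma$ ranges over the permutations of the $d$ factors. Put $\nu:=n_{j^*}^{d-3}n_j^2n_{j+1}$. The terms with $\sigma$ the identity contribute $|O_j|\nu T_j(A)/d!$ to $\tr(\Pi A)$.

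In general, the trace of $\sigma\circ\bigotimes_i\pi_{V_{b_i}}A_i$ is a product over the cycles of $\sigma$. The factor belonging to a cycle is the trace of a map of norm at most 1, whose rank is at most $n_{b_i}$ for each $i$ in the cycle. So if $\sigma$ has $c(\sigma)$ cycles, the product is at most $\nu\,n_{j^*}^{c(\sigma)-d}$ in absolute value. Now
$$
\sum_{\sigma\neq{\rm id}}n_{j^*}^{c(\sigma)-d}=\prod_{i=1}^{d-1}(1+i/n_{j^*})-1\leq d^2/n_{j^*}.
$$
We apply this both to $A$ and to the identity map, for which all terms are nonnegative. As $|T_j(A)|\leq1$, we obtain $|\Ex\langle g_j,Ag_j\rangle-T_j(A)|\leq2d^2/n_{j^*}$.

Both $\langle g_j,Ag_j\rangle$ and $T_j(A)$ depend only on the compressions of the $A_i$ to $V_{j^*}+V_j+V_{j+1}$, a space of dimension at most $3n_{j+1}$. Put $\zeta:=n_j^{-\delta/3}$. By comparing volumes, the maps of norm at most 1 of this space have a $(\zeta/d)$-net, in operator norm, of size at most $(3d/\zeta)^{9n_{j+1}^2}$. Also $\dim L_j\geq n_j^2n_{j+1}/2$, so $\zeta^2\dim L_j\geq n_j^{\delta/3}n_{j+1}^2/4$. Hence the probability that $\langle g_j,Ag_j\rangle$ differs from its mean by more than $\zeta$, for some $A_1,\ldots,A_d$ in the net, is at most
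$$
2\exp\Big(n_{j+1}^2\big(9d\ln(3d/\zeta)-c_0n_j^{\delta/3}/4\big)\Big).
$$
This is less than 1, since $n_j\geq d^K$ and $K$ is large. Fix $g_j$ outside this event. Moving all $A_i$ to the net changes each of $\langle g_j,Ag_j\rangle$ and $T_j(A)$ by at most $\zeta$. So the total error is at most $3\zeta+2d^2/n_{j^*}\leq\eta_j$.
\bx

Define
$$
\omega:=\frac{2d}\delta,\qquad\omega':=\frac3{2(1-\delta)^3},\qquad
\omega_j:=\begin{cases}\omega&\text{if $j<s$,}\\ \omega'&\text{if $j\geq s$,}\end{cases}
$$
and note that $\omega'\leq\omega$. Our form is
\begin{equation}\label{p}
p:=h+\frac g{\sqrt{d!}},\qquad\text{where }g:=\sum_{j<m}\sqrt{\omega_j}\,g_j .
\end{equation}

\begin{lemma}\label{chain}
One has $\|g\|\op\leq1$. Moreover, if $u$ is an orthonormal sequence with span $U$, and $a_j:=\tau_j(\pi_U)$, then
$$
E(p,u)\geq\sum_{j<m}\omega_j\,a_{j^*}^{d-3}a_j^2(1-a_{j+1})-\delta .
$$
\end{lemma}

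\pf
Put $\xi:=\delta/d^3$. For $j<m$ we have $j^*\geq\sqrt j$, hence $\eta_j\leq3d^{\,2-K\delta(3/2)^{\sqrt j}/3}$. So for $K$ large, independently of $d$ and $m$,
\begin{equation}\label{small}
\omega\sum_{j<m}\big(\eta_j+2\sqrt{2j\eta_j}\,\big)\leq\xi .
\end{equation}
We will also use that $1/n_{j^*}$ and $2n_j/n_{j+1}$ are at most $\eta_j$. We first show that
\begin{equation}\label{glob}
\Big|\langle g,Ag\rangle-\sum_{j<m}\omega_jT_j(A)\Big|\leq\xi\quad\text{for each product contraction $A$.}
\end{equation}
Let $G_j:=\sum_{l<j}\sqrt{\omega_l}\,g_l$. Then $\|G_j\|^2\leq j\omega$, and $G_j\in X^{\otimes d}$, where $X:=V_0+\cdots+V_j$ has dimension at most $2n_j$. Let $B$ be the tensor product of the orthogonal projections onto $A_1X,\ldots,A_dX$. So $BAG_j=AG_j$. Each product in $T_j(B)$ has a factor $\tau_{j+1}(\cdot)\leq2n_j/n_{j+1}$. Hence Lemma \ref{layer} gives $\|Bg_j\|^2=\langle g_j,Bg_j\rangle\leq2\eta_j$, and so
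$$
\sqrt{\omega_j}\,|\langle g_j,AG_j\rangle|\leq\omega\sqrt{2j\eta_j}.
$$
The same holds for $A^{\sf T}$. This bounds the cross terms in $\langle g,Ag\rangle$. Lemma \ref{layer} and \eqref{small} now give \eqref{glob}.

For a unit vector $x$, taking all $A_i:=xx^{\sf T}$ in \eqref{glob} gives $g(x)^2\leq\xi+\sum_j\omega_j/n_{j^*}\leq2\xi$. So $\|g\|\op\leq1$.

Put $W:=U^\perp\cap V_0^\perp$, and let $y_1,y_2,\ldots$ be an orthonormal basis of $W$. If $\alpha$ is the incidence vector of $d-1$ distinct indices $i_1,\ldots,i_{d-1}$, then $p_\alpha$ is linear. For $y\in W$ the form $h$ does not contribute to $p_\alpha(y)$, and so
$$
p_\alpha(y)=\sqrt{d!}\,\langle g,u_{i_1}\otimes\cdots\otimes u_{i_{d-1}}\otimes y\rangle .
$$
Each such $\alpha$ comes from $(d-1)!$ sequences of indices. Hence
\begin{equation}\label{two}
\begin{split}
E(p,u)&\geq d\sum_{i_1,\ldots,i_{d-1}\text{ distinct}}\ \sum_l\langle g,u_{i_1}\otimes\cdots\otimes u_{i_{d-1}}\otimes y_l\rangle^2\\
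&\geq d\,\big\langle g,(\pi_U^{\otimes(d-1)}\otimes\pi_W)g\big\rangle-d\binom{d-1}2\Delta,
\end{split}
\end{equation}
where, with $I$ the identity map,
$$
\Delta:=\sum_i\big\langle g,(u_iu_i^{\sf T}\otimes u_iu_i^{\sf T}\otimes I^{\otimes(d-2)})g\big\rangle .
$$

To bound $\Delta$, let $Z:=\sum_i\pm u_iu_i^{\sf T}$ with independent uniform signs. Then $A:=Z\otimes Z\otimes I^{\otimes(d-2)}$ is a product contraction, and $\Delta=\Ex\langle g,Ag\rangle$. For $b\in O_j$,
$$
\Ex\,\tau_{b_1}(Z)\tau_{b_2}(Z)=\sum_i\frac{\|\pi_{V_{b_1}}u_i\|^2\,\|\pi_{V_{b_2}}u_i\|^2}{n_{b_1}n_{b_2}}\leq\frac1{n_{b_2}}\leq\eta_j .
$$
So $\Delta\leq2\xi$, by \eqref{small} and \eqref{glob}.

Finally, $W$ has codimension at most $n_0$ in $U^\perp$, so $\tau_{j+1}(\pi_W)\geq1-a_{j+1}-\eta_j$. A fraction $1/d$ of the sequences in $O_j$ end in $j+1$, and the other sequences give nonnegative terms. Therefore
$$
d\,T_j(\pi_U^{\otimes(d-1)}\otimes\pi_W)\geq a_{j^*}^{d-3}a_j^2(1-a_{j+1})-\eta_j .
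$$
Combining this with \eqref{small}, \eqref{glob}, and \eqref{two} gives the required inequality, with an error of at most $(1+d+d(d-1)(d-2))\xi\leq\delta$.
\bx

\begin{theorem}\label{low}
For each $\lambda<2/3$ there is an $\eps_0>0$ such that $\log\log k_{d,\eps}\geq\lambda\,d!/\eps$ for all $d\geq3$ and $0<\eps\leq\eps_0$.
\end{theorem}

\pf
Choose $\delta\in(0,1/3]$ with $\frac23(1-\delta)^4\log(2-\delta)>\lambda$. Choose $K$ as above, and such that $3^K\geq6/\delta$. Let $p$ be the form \eqref{p} with
$$
m:=\big\lfloor\tfrac23(1-\delta)^4d!/\eps\big\rfloor .
$$
Since $s\leq2\sqrt{d!/\eps}$ and $4d\leq5\sqrt{d!}$,
$$
\|p\|^2\leq C^2+\frac{s\omega+m\omega'}{d!}\leq C^2+\frac5{\delta\sqrt\eps}+\frac{1-\delta}\eps\leq\frac1\eps ,
$$
if $\eps$ is small enough in terms of $\delta$.

Suppose that $p$ is $\eps$-concentrated on $u=(u_1,\ldots,u_k)$. Then $E(p,u)\leq1$. By Lemmas \ref{anchor} and \ref{chain}, the numbers $a_j\in[0,1]$ satisfy $a_0\geq1-\delta/d$ and
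\begin{equation}\label{sum}
\sum_{j<m}\omega_j\,a_{j^*}^{d-3}a_j^2(1-a_{j+1})\leq1+\delta .
\end{equation}
If $j<s$ and $a_j\geq1-\delta/d$, then $a_j^{d-1}\geq1-\delta$, and the $j$-th term in \eqref{sum} gives
$$
1-a_{j+1}\leq\frac{1+\delta}{(1-\delta)\omega}\leq\frac\delta d .
$$
So by induction $a_s\geq1-\delta/d$, and hence $a_s^{d-3}\geq1-\delta$.

For the remaining terms we use the function $\psi(a):=a^2-a^3/3$. It satisfies $0\leq\psi'\leq1$ on $[0,1]$, and
$$
a^2(1-b)\geq\psi(a)-\psi(b)\quad\text{for all $a,b\in[0,1]$.}
$$
Indeed, this is clear if $b>a$, while for $b\leq a$ the difference of the two sides is $(a-b)^3/3+b^2(1-a)\geq0$. So the terms with $j\geq s$ in \eqref{sum} yield
$$
1+\delta\geq\omega'(1-\delta)\big(\psi(a_s)-\psi(a_m)\big)\geq\frac{3}{2(1-\delta)^2}\Big(\frac23-\frac\delta3-a_m\Big).
$$
If $a_m\leq\delta/3$, the right-hand side would be at least $1/(1-\delta)>1+\delta$. Hence $a_m>\delta/3$, and
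$$
k\geq a_mn_m>\frac\delta3\,n_0^{(2-\delta)^m}\geq2^{(2-\delta)^m}.
$$
Thus $\log\log k_{d,\eps}\geq m\log(2-\delta)$. This is at least $\lambda\,d!/\eps$ if $\eps$ is small enough in terms of $\lambda$ and $\delta$.
\bx

\begin{corollary}
There is an absolute constant $\eps_0>0$ such that for all $d\geq3$ and $0<\eps\leq\eps_0$,
$$
2^{2^{d!/(2\eps)}}\leq k_{d,\eps}\leq2^{2^{5d!/\eps}} .
$$
For cubics, $4-o(1)\leq\eps\log\log k_{3,\eps}\leq6$ as $\eps\to0$.
\end{corollary}

\pf
Combine Theorems \ref{up} and \ref{low}.
\bx

The condition $d\geq3$ cannot be dropped: diagonalizing a quadratic form, and keeping the eigenvectors whose eigenvalues are largest in absolute value, shows that $k_{2,\eps}\leq1/\eps$. We have not determined the best constants in \eqref{main}, nor whether $\eps\log\log k_{d,\eps}$ converges as $\eps\to0$.

\section*{References}
{\small
\begin{itemize}
\item[{[1]}] N. Buchbinder, J. Naor, R. Schwartz, Simplex partitioning via exponential clocks and the multiway cut problem, in: {\em Proceedings of the 45th Annual ACM Symposium on Theory of Computing} (STOC'13), pp. 535--544, ACM, New York, 2013.

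\item[{[2]}] A.A. Erg\"ur, J. Rebollo Bueno, P. Valettas, Approximate real symmetric tensor rank, arXiv:2207.12529.

\item[{[3]}] W. Fernandez de la Vega, R. Kannan, M. Karpinski, S. Vempala, Tensor decomposition and approximation schemes for constraint satisfaction problems, in: {\em Proceedings of the 37th Annual ACM Symposium on Theory of Computing} (STOC'05), pp. 747--754, ACM, New York, 2005.

\item[{[4]}] W.T. Gowers, Lower bounds of tower type for Szemer\'edi's uniformity lemma, {\em Geometric and Functional Analysis} 7 (1997) 322--337.

\item[{[5]}] H. H\`an, Low discrepancy and spectral gap for directed hypergraphs via spectral regularity lemma for tensors, preprint, 2026, arXiv:2609.37912.

\item[{[6]}] P. Hayden, D.W. Leung, A. Winter, Aspects of generic entanglement, {\em Communications in Mathematical Physics} 265 (2006) 95--117.

\item[{[7]}] L. Lov\'asz, B. Szegedy, Szemer\'edi's lemma for the analyst, {\em Geometric and Functional Analysis} 17 (2007) 252--270.

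\item[{[8]}] G. Regts, A. Schrijver, Compact orbit spaces in Hilbert spaces and limits of edge-colouring models, arXiv:1210.2204.

\item[{[9]}] A. Schrijver, Low rank approximation of polynomials, preprint, 2012, arXiv:1211.3569.

\item[{[10]}] A. Schrijver, Weak and strong regularity, compactness, and approximation of polynomials, preprint, 2012, arXiv:1211.3571.

\item[{[11]}] R. Vershynin, {\em High-Dimensional Probability}, Cambridge University Press, Cambridge, 2018.

\item[{[12]}] H.E. Warren, Lower bounds for approximation by nonlinear manifolds, {\em Transactions of the American Mathematical Society} 133 (1968) 167--178.

\item[{[13]}] Y. Zhang, J. Kileel, Covering number of real algebraic varieties and beyond: improved bounds and applications, arXiv:2311.05116.
\end{itemize}
}

\end{document}
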